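# Exact Maximin Newsvendor Orders from Sales Moments at Any Number of Censoring Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximin newsvendor when sales were censored at $M$ inventory levels and the first two sales moments at each level lie in given intervals. A lower bound on the stockout probability at the highest level is also allowed. A closed-form order was known for $M=1$, while $M>1$ was handled by semidefinite programs inside a line search. We show that, for every $M$, an optimal order can be computed exactly with a number of arithmetic operations, comparisons and square roots that is polynomial in $M$ alone. Operations on real numbers are counted at unit cost. The same computation decides whether the intervals are consistent.

Two further results mark the limits of this theorem. Some instances with $M=2n+1$ require at least $n$ square roots. If stockout probabilities are also constrained at lower levels, then for every $M\ge3$ there is a rational instance whose optimal order cannot be expressed by radicals.

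**Keywords:** distributionally robust optimization, newsvendor, censored demand, moment problems.

## 1 Introduction

Scarf (1958) gave a formula for the order that maximizes worst-case profit when the mean and variance of demand are known. Firms usually record sales, however, and sales are capped by inventory. The paper *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand*, cited here as DDRN, therefore uses confidence intervals for sales moments. Its Theorems 1 and 3 give the optimal order in closed form for one censoring level, provided the intervals satisfy certain well-posedness conditions. For several levels, its Theorem 5 gives semidefinite programs whose values are maximized numerically over the order.

We extend the exact solution to any number of levels. The difficulty is that interval constraints couple the levels, so the problem does not separate between consecutive inventory levels.

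### 1.1 Contributions

1. **An exact order for every $M$.** For intervals on the first two sales moments at all levels, and a lower bound on the stockout probability at the top level, we compute an optimal order with polynomially many arithmetic operations, comparisons and square roots (Theorem 1). No well-posedness, strict feasibility or general position is assumed. The bound counts real operations and is not a bound on bit complexity.

2. **The formula must grow with $M$.** With $M=2n+1$, the optimal order can have algebraic degree at least $2^n$ over the data (Theorem 2).

3. **An obstruction at lower levels.** The multi-level model of DDRN also constrains the stockout probability at every level. For each $M\ge3$, that model has no solution by radicals, even under DDRN's well-posedness conditions (Theorem 3). We do not settle that model for $M=2$.

#### 1.1.1 The Newsvendor with Censored Demand

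Huh et al. (2011) order according to the Kaplan–Meier estimator. Hssaine & Sinclair (2024) characterize minimax regret when demand is unobservable beyond the largest historical stock. Kumar & Mouchtaki (2026) compute the exact worst-case regret of data-driven policies under censoring. These papers work with samples. Like DDRN, we take moment intervals as the input and maximize worst-case profit.

#### 1.1.2 Maximin Distributionally Robust Newsvendor

Gallego & Moon (1993) simplified and extended Scarf's argument. Natarajan et al. (2018) obtain a closed form with semivariance information and conic programs for partitioned statistics. Guo et al. (2022) treat the first and one other moment. Bertsimas & Popescu (2005) give the semidefinite formulations on which DDRN builds. To our knowledge, no exact solution was available for moment intervals at arbitrarily many censoring levels.

Several ideas below come from other fields. Cibulka et al. (2015) propagate constraints by tangent parabolas in three-monotone interpolation, and their examples show why unit-cost and bit complexity must be distinguished in such problems. Storing only the last reflection of a path is the device of Dror et al. (2003) for touring polygons. Our search follows the principle of Megiddo (1983). The use of Galois groups to exclude formulas in optimization follows Bajaj (1988).

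## 2 Background and Baseline Model

The unit revenue and cost satisfy $0<c<r$, and $\beta=1-c/r$. Let $0=k_0<k_1<\dots<k_M=K$. For demand $d$, put $s=\min(d,K)$. Given $\gamma\in[0,1]$ and bounded intervals, let $\mathcal D$ be the set of laws $\mu$ of $s$ such that
$$
\mathbb E_\mu\min(s,k_j)^i\in[\underline m_{j,i},\overline m_{j,i}]\quad(1\le j\le M,\ i=1,2),\qquad \mu(\{K\})\ge\gamma .
$$
We solve
$$
\max_{0\le q\le K}\ \min_{\mu\in\mathcal D}\ \mathbb E_\mu[r\min(s,q)-cq].\tag{1}
$$
For $M=1$ and $\gamma=0$, this is Problem (2) of DDRN. The bound $\gamma$ is the only part of the probability interval that enters the order in their Theorem 3. The nontrivial orders in their Theorems 1 and 3 have Scarf's form
$$
\bar x+\frac\tau2\left(\sqrt{\frac{\lambda}{\lambda'}}-\sqrt{\frac{\lambda'}{\lambda}}\right),\tag{2}
$$
where $\lambda=\beta$, $\lambda'=c/r-\gamma$, and
$$
\bar x=\frac{\underline m_{1,1}-\gamma K}{1-\gamma},\qquad \bar x^2+\tau^2=\frac{\overline m_{1,2}-\gamma K^2}{1-\gamma}.
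$$

## 3 A Maximin Model with Any Number of Censoring Levels

### 3.1 Mirrors and Walls

Let $e_\mu(t)=\int((t-y)^+)^2\,d\mu(y)$. Then
$$
\mathbb E\min(s,t)=t-\tfrac12e_\mu'(t),\qquad \mathbb E\min(s,t)^2=t^2-\big(te_\mu'(t)-e_\mu(t)\big),
$$
and the expected profit of $q$ is $r(\beta q-e_\mu'(q)/2)$.

Call $(f(x),f'(x))$ the *jet* of $f$ at $x$. Each confidence limit at a level $k$ bounds $\ell(e_\mu)$, where
$$
\ell(f)=f'(k)-\alpha f(k),
$$
with $\alpha=0$ for the first moment and $\alpha=1/k$ for the second. An upper limit gives a constraint $\ell\ge\theta$, which we call a *mirror*. A lower limit gives a constraint $\ell\le\theta$, which we call a *wall*. Together they confine the jet $(z,p)$ at $k_j$ to a bounded polygon $\mathrm{lo}_j(z)\le p\le\mathrm{up}_j(z)$.

The jet at $k_0$ is $(0,0)$. We encode this by imposing $\ell=0$, as both a mirror and a wall, for $\alpha=0$ and for $\alpha=1$.

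### 3.2 Forward and Backward Envelopes

We work with polynomials $P(t)$ of degree at most two. Write $\kappa(P)$ for the coefficient of $t^2$, and put $\sigma_y(t)=(t-y)^2$ and $L_x(t)=t-x$.

Let $F_0=F(0)$ consist of the $P$ that satisfy the constraints at $k_0$ and have $\kappa(P)\ge\kappa_0$, where $\kappa_0=0$. For $x$ in *cell* $j$, meaning $(k_j,k_{j+1}]$, define
$$
E(x)=\Big\{Q+\int\sigma_y\,d\nu(y):\ Q\in F_j,\ \nu\text{ a finite measure on }[k_j,x]\Big\}.
$$
If $x$ is not a level, let $F(x)=E(x)$. Let $F(k_{j+1})=F_{j+1}$ be the part of $E(k_{j+1})$ that satisfies the constraints at $k_{j+1}$. Set
$$
h(x)=\inf_{P\in F(x)}P(x),\qquad h^-(x)=\min_{P\in E(x)}P(x)=\min_{Q\in F_j}Q(x).
$$
These agree except at levels. A $Q\in F_j$ attaining the last minimum is an *$x$-minimizer*. Put $I_j=\{P(k_j):P\in F_j\}$ and $\bar z_j=\sup I_j$.

This is the *forward system*. The *backward system*, marked by tildes, is the same construction for $\tilde P(t)=-P(K-t)$. Its levels are $K-k_M<\dots<K-k_1$, its last cell ends at $K$, and $\kappa_0=-(1-\gamma)$. The transformation preserves slopes, mirrors and walls, and replaces $\alpha$ by $-\alpha$. Define
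$$
U(t)=-\tilde h(K-t),\qquad U^+(t)=-\tilde h^-(K-t).
$$
Call $X$ *feasible at $x$* if $X\in F(x)$ and $\tilde X\in\tilde F(K-x)$.

**Lemma 1.** *$X$ is feasible at $x$ if and only if $X=\int\sigma_y\,d\mu_1$ for some $\mu_1+\mu_2\in\mathcal D$, with $\mu_1$ on $[0,x]$, $\mu_2$ on $[x,K]$ and $\mu_2(\{K\})\ge\gamma$. In particular, $h\le e_\mu\le U$ for every $\mu\in\mathcal D$.*

### 3.3 An Exact Optimal Order Quantity

Let $W_j=k_j^2-\underline m_{j,2}$. Consider four kinds of *candidates* $(q,p)$.

| Type | Range | $q$ | $p$ |
|---|---|---|---|
| I | $0\le j\le M$ | $k_j$ | $\mathrm{up}_j(\bar z_j)$ |
| II | $j\ge1$, $k_j\le b\le K$ | $(k_j^2+b^2)/(2b)$ | $(U(b)+W_j)/b$ |
| III | $0\le a<b\le K$ | $(a+b)/2$ | $(U(b)-h(a))/(b-a)$ |
| IV | $0<t<K$, $h^-(t)=U^+(t)$ | $t$ | $\min(p_t,\tilde p_t)$ |

Here $p_t$ is the largest slope at $t$ of a $t$-minimizer, and $\tilde p_t$ is its backward counterpart at $K-t$. Type IV is a degenerate case in which the data determine $e_\mu(t)$.

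**Theorem 1.** *There is an algorithm that decides whether $\mathcal D$ is empty and otherwise returns an exact optimal order for Problem (1). It uses only arithmetic operations, comparisons and square roots, and their number is bounded by a polynomial in $M$. Suppose $\mathcal D\neq\emptyset$.*

1. *If $\gamma\ge c/r$, then $K$ is optimal.*
2. *If $\gamma<c/r$, the optimal value is the maximum of $r(\beta q-p/2)$ over all candidates, and the $q$ of any maximizing candidate is optimal. The algorithm constructs a list of $O(M^2)$ candidates that contains a maximizer.*

The envelopes are piecewise quadratic because mirrors reflect them. For a mirror $\ell\ge\theta$ at level $k$, let
$$
\omega(t)=1+\alpha(t-k),\qquad \rho(t)=k-\frac{t-k}{\omega(t)} .
$$
In the forward system, $\rho(t)=2k-t$ for a first moment and $\rho(t)=k^2/t$ for a second moment. Each piece of $h^-$ is either an explicitly computed quadratic or a reflection of an earlier piece:
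$$
h^-(t)=\omega(t)^2\,h^-(\rho(t))+\theta\,(t-k)\,(1+\omega(t)).\tag{3}
$$

**Remark 1 (Connection to Scarf's rule).** Suppose a worst-case law yields a type III optimum, with $h=Z$ near $a$ and $U=Z'$ near $b$ for quadratics $Z,Z'$. Its lowest mass $\beta$ gives a quadratic tangent to both. Thus $Z'-Z=\lambda\sigma_a+\lambda'\sigma_b$, with $\lambda=\beta-\kappa(Z)$ and $\lambda'=\kappa(Z')-\beta$. If $\lambda,\lambda'>0$, the order is (2), where
$$
Z'-Z=(\lambda+\lambda')(\sigma_{\bar x}+\tau^2).
$$
For $M=1$, taking $Z=0$ and $Z'=t^2-2\underline m_{1,1}t+\overline m_{1,2}-\gamma\sigma_K$ recovers the formulas of DDRN.

### 3.4 The Number of Square Roots

The recursion cannot be replaced by formulas of bounded size.

**Theorem 2.** *For every $n\ge1$, Problem (1) has an instance with $M=2n+1$ and $\gamma=0$ whose unique optimal order has degree at least $2^n$ over the field generated by the data. Computing it by arithmetic and square roots requires at least $n$ square roots.*

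## 4 Censoring Probabilities at Lower Levels

Problem (4) of DDRN also places each $\mathbb P(d<k_j)$ in an interval $[\underline m_{j,0},\overline m_{j,0}]$. It assumes, at every level,
$$
\underline m_{j,2}\ge\overline m_{j,1}^{\,2},\qquad \overline m_{j,2}\le k_j\underline m_{j,1},\qquad 1-\underline m_{j,1}/k_j\le\underline m_{j,0}.\tag{4}
$$
Theorem 1 does not extend to this model, even if roots of every order are allowed.

**Theorem 3.** *For every $M\ge3$, this model has an instance with rational data satisfying (4) whose unique optimal order is*
$$
q^*=\frac{51+4\zeta-2\zeta^3}{8},\qquad \zeta^6+3\zeta^4-27\zeta^3+33=0,\quad 1<\zeta<2 .
$$
*This number is not expressible by radicals over $\mathbb Q$.*

## 5 A Numerical Illustration

Take $r=2$, $c=1$, $k_1=4$, $K=12$ and $\gamma=0$. Suppose we know only that
$$
\mathbb E s\ge13/2,\qquad \mathbb Es^2\le49,\qquad \mathbb E\min(s,4)\le15/4 .
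$$
The first two conditions alone give the order $6.5$ and a guaranteed profit of about $3.90$.

The third condition is the mirror $e'_\mu(4)\ge1/2$. It reflects $h=0$ into $Z=t-4$. With $Z'=t^2-13t+49$, we get $Z'-Z=\sigma_7+4$. So $a=5$, $b=9$, and the order $7$ guarantees profit $4$. The feasible law with masses $\frac14,\frac14,\frac12$ at $3,5,9$ shows that this is optimal.

## 6 Conclusion

Intervals for two sales moments at any number of levels lead to a maximin order that can be computed exactly with square roots. A stockout-probability bound at the top level preserves this property, while such bounds at lower levels can destroy it once $M\ge3$. We have not treated $M=2$ with a lower-level probability interval, nor bit complexity.

## References

Bajaj, C. (1988). The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3, 177–191.

Bertsimas, D. & Popescu, I. (2005). Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 15(3), 780–804.

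Cibulka, J., Matoušek, J. & Paták, P. (2015). Three-monotone interpolation. *Discrete & Computational Geometry*; arXiv:1404.4731.

DDRN. *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand*. Manuscript. See also Chapter 1 of J. Lei, *Four Essays on Inventory and Supply Chain Management*, dissertation, University of Washington.

Dror, M., Efrat, A., Lubiw, A. & Mitchell, J. S. B. (2003). Touring a sequence of polygons. *Proceedings of STOC*, 473–482.

Gallego, G. & Moon, I. (1993). The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, 44(8), 825–834.

Guo, J., He, S., Jiang, B. & Wang, Z. (2022). A unified framework for generalized moment problems: A novel primal-dual approach. arXiv:2201.01445.

Hssaine, C. & Sinclair, S. R. (2024). The data-driven censored newsvendor problem. arXiv:2412.01763.

Huh, W. T., Levi, R., Rusmevichientong, P. & Orlin, J. B. (2011). Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 59(4), 929–941.

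Kumar, R. & Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4), 852–865.

Natarajan, K., Sim, M. & Uichanco, J. (2018). Asymmetry and ambiguity in newsvendor models. *Management Science*, 64(7), 3146–3167.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*.

## Proof of the Main Results

**Proof of Lemma 1.** The jet of $e_\mu$ at $k$ equals that of $\int_{[0,k)}\sigma_y\,d\mu$, and adding multiples of $\sigma_k$ does not change it. Given $\mu_1+\mu_2\in\mathcal D$, accumulating $\mu_1$ from the left shows that $X\in F(x)$. Starting from $\int\sigma_y\,d(\mu_1+\mu_2-\gamma\delta_K)$ and removing mass from the right shows that $\tilde X\in\tilde F(K-x)$.

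Conversely, the two memberships provide $\mu_1$ on $[0,x]$ and $\nu$ on $[x,K]$, of total mass at most $1-\gamma$, that jointly satisfy all level constraints. Put the remaining mass at $K$. ∎

### Structure of the two systems

Lemmas 2–5 apply to either system, as long as the sets $F_j$ involved are nonempty. Every constraint has $\omega>0$ on $(0,K)$, and
$$
\ell(L_x)=\omega(x),\qquad \ell(\sigma_y)=(k-y)(1+\omega(y)).\tag{5}
$$
The sets $E(x)$ and $F(x)$ are convex. By induction, their subsets with $\kappa\le C$ are compact. Since jets at levels are bounded, $h^-$ is attained and is continuous on each cell, and $h$ is upper semicontinuous.

The *barriers at $x$* are the following inequalities:

- $P(t)\ge h(t)$ for $0\le t<x$;
- the walls at all levels below $x$;
- $\kappa(P)\ge\kappa_0$.

By (5),
$$
\text{subtracting a positive multiple of }L_{x'},\ x'\in[x,K],\text{ preserves the barriers at }x.\tag{6}
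$$
Call $P\in F(x)$ *slack at $x$* if $P>h$ on $[0,x]$, all walls at levels up to $x$ hold strictly, and $\kappa(P)>\kappa_0$.

**Lemma 2.**

*(a) Every $P\in E(x)$ satisfies the barriers at $x$. One of them is tight if $P$ has the least $\kappa$ among elements with its jet at $x$. Hence $P\in E(x)$ if and only if $P$ satisfies the barriers and its jet is attained in $E(x)$.*

*(b) For $z\ge h^-(x)$, one element $\Gamma^x(z)$ has both the least slope and the least $\kappa$ among elements of $E(x)$ with value $z$ at $x$. Both quantities are continuous and convex in $z$. The same holds for $F_j$ and $z\in I_j$, defining a curve $\Gamma_j$. If $z>h^-(x)$, all larger slopes are attained in $E(x)$.*

*(c) We have $\bar z_j\in I_j$, and $\Gamma_j(\bar z_j)$ lies on a wall at $k_j$. If $P\in F_j$ lies on no wall at $k_j$ and $P(k_j)=h(k_j)$, then $j>0$ and $h(k_j)=h^-(k_j)$.*

*(d) If $P$ is slack at $x$, there is a $C$ such that $P+\Delta\in F(x)$ for all sufficiently small $\Delta$ with $\Delta'(x)\ge C|\Delta(x)|$.*

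*Proof.* For $F_0$, parts (b)–(d) follow from the definition. We proceed by induction, with $x$ in cell $j$.

(a) For each $t<x$, $P$ is an element of $F(t)$ plus a nonnegative combination of $\sigma_y$ with $y\ge t$. With (5), this gives the barriers.

Now suppose $P-\varepsilon\sigma_x\notin E(x)$ for every $\varepsilon>0$. Then a nonzero linear functional $\Lambda$ is minimized over $E(x)$ at $P$. The function $f(y)=\Lambda(\sigma_y)$ is a nonzero polynomial of degree at most two, nonnegative on $[k_j,x]$. Write $P=Q+\int\sigma_y\,d\nu$. The measure $\nu$ has no atom at $x$, and an atom at $k_j$ can be absorbed into $Q$.

If $\nu\ne0$, then $f$ has a double zero at some $t\in(k_j,x)$. So $\Lambda$ is a positive multiple of evaluation at $t$, and $P(t)=h(t)$.

If $\nu=0$ and no barrier is tight, then $P$ is slack at $k_j$. Apply (d) to the directions $\pm\sigma_{k_j}$ and $L_{k_j}$. This gives $f(k_j)=0$ and $f'(k_j)\le0$, so $k_j$ is a double zero of $f$. Then $P(k_j)=h(k_j)$, a contradiction.

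Finally, subtracting a positive multiple of $\sigma_x$ violates any tight barrier, while adding one preserves membership. This proves the equivalence.

(b) Suppose $P$ and $R$ have the same value and $R$ has the smaller slope. By (6) and (a), $P-(P'(x)-R'(x))L_x$ belongs to the set. It has the slope of $R$ and the $\kappa$ of $P$. Compactness now gives a simultaneous minimizer.

Convexity follows from convexity of the set. The least $\kappa$ is therefore locally bounded, so compactness gives continuity at endpoints too. For the last assertion, add $(z-h^-(x))\sigma_y/(x-y)^2$ to an $x$-minimizer and let $y\uparrow x$. The slope tends to infinity.

(c) At a level $x=k_{j+1}$, let $\psi$ be the slope of $\Gamma^x$ and put $\chi=\max(\psi,\mathrm{lo}_{j+1})$. For $z\in I_{j+1}$, the slope of $\Gamma_{j+1}(z)$ is $\chi(z)\le\mathrm{up}_{j+1}(z)$. Conversely, every $z>h^-(x)$ satisfying this inequality lies in $I_{j+1}$. Both claims follow by continuity.

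(d) Small perturbations preserve the barriers and walls, because $P-h$ is lower semicontinuous and positive on $[0,x]$. The slope of $\Gamma^x$ is Lipschitz near $P(x)>h^-(x)$. For large $C$, the perturbed jet is therefore attained in $E(x)$ and satisfies any mirrors at $x$. Apply (a). ∎

By (b), every $P\in F_j$ equals $\Gamma_j(P(k_j))$ plus a nonnegative combination of $L_{k_j}$ and $\sigma_{k_j}$. In particular, all minimizers lie on $\Gamma_j$.

**Lemma 3.** *Let $k=k_j$.*

*(a) Suppose $P\in F_j$, $R\in\Gamma_j$, $R(k)>P(k)$, and $R(x)\le P(x)$ for some $x\in(k,K]$. Then $R-P$ is concave. Consequently, $t$-minimizers move monotonically along $\Gamma_j$ as $t$ increases in the cell.*

*(b) Extend $\Gamma_j$ by the ray $\Gamma_j(\bar z_j)+\lambda\sigma_k$, $\lambda\ge0$. For $x$ in cell $j$, $\Gamma^x$ is the part of this curve that starts at the last $x$-minimizer.*

*Proof.* (a) Otherwise $R-P$ is strictly convex, and its tangent at $k$ is $-\varepsilon L_{x'}$ with $\varepsilon>0$ and $k<x'<x$. By (6), $P-\varepsilon L_{x'}\in F_j$. It has the jet of $R$ and a smaller $\kappa$, which is impossible.

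For monotonicity, let $t<t'$, and suppose a $t$-minimizer $R$ and a $t'$-minimizer $P$ had $R(k)>P(k)$. Concavity would give $R(t')<P(t')$.

(b) Let $P=\Gamma^x(z)=Q+\int\sigma_y\,d\nu$. Replace each $\sigma_y$ by $\frac{(x-y)^2}{(x-k)^2}\sigma_k$. This preserves the value at $x$ and increases neither the slope nor $\kappa$. Hence $P\in F_j$.

The point $\Gamma_j(P(k))$ has value at most $z$ at $x$. So the last point $R$ of the extended curve with $R(x)=z$ satisfies $R(k)\ge P(k)$. For $\Delta=R-P$, we have $\Delta(k)\ge0$, $\Delta(x)=0$ and $\Delta'(x)\ge0$.

If $R\in\Gamma_j$, part (a) excludes $\Delta(k)>0$. Then $P-R$ is a nonnegative combination of $L_k$ and $\sigma_k$ that vanishes at $x$, so $P=R$.

If $R$ is on the ray, it lies on a wall at $k$, so $\Delta'(k)\ge\alpha\Delta(k)$. Therefore
$$
0\le\Delta'(x)=-\frac{2\Delta(k)}{x-k}-\Delta'(k)\le-\frac{(1+\omega(x))\Delta(k)}{x-k}.
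$$
Again $\Delta=0$. The assertion follows because the value at $x$ is convex along $\Gamma_j$ and increasing along the ray. ∎

Let $\Pi=\{\ell=\theta\}$ be the plane of a mirror at a level $k\ge k_{i+1}$, or a plane with $\ell=\kappa$. Its *section* $S_i(\Pi)$ consists of the points $Q+\lambda\sigma_t\in\Pi$, where $t$ is in cell $i$, $Q$ is a $t$-minimizer and $\lambda\ge0$. For a mirror we exclude $t=k$. Call $t$ a *contact* of the point. Directly from the definitions,
$$
\begin{gathered}P\in E(x),\quad x\ge t,\quad P(t)=h^-(t)\\ \Longrightarrow\quad P=Q+\lambda\sigma_t\ \text{ for a $t$-minimizer $Q$ and some }\lambda\ge0.\end{gathered}\tag{7}
$$

We use coordinates $(z,\kappa)$ on a mirror plane and $(v,w)$ on $\{\kappa=\theta\}$:
$$
P(t)=\theta(t-k)+z\,\omega(t)+\kappa(t-k)^2,\qquad\text{respectively}\qquad P(t)=\theta t^2-2vt+w.\tag{8}
$$

**Lemma 4.** *The contacts of a nonempty section form an interval. The section is the graph of a convex function on an interval, with supporting line $\{P:P(t)=h^-(t)\}$ for each contact $t$. The slopes of these lines are strictly monotone in $t$.*

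*Proof.* By (5) and Lemma 2(b), $\ell$ is convex along $\Gamma_i$, and $\ell(\sigma_t)>0$. The contacts are the $t$ that have a minimizer with $\ell\le\theta$. They form an interval by Lemma 3(a). The minimizers form a compact convex set depending upper semicontinuously on $t$, so the section is connected.

Every point of the section lies in $E(k_{i+1})$. It thus dominates $h^-$ on cell $i$, with equality at its contacts. This gives the supporting lines. By (8), their slopes are $-\omega(t)/(k-t)^2$ or $2t$. The derivative of $\omega(t)/(k-t)^2$ is $(1+\omega(t))/(k-t)^3>0$. ∎

### Computing the envelopes

**Lemma 5.** *With polynomially many operations of the kind allowed in Theorem 1, one can either find an empty $F_j$ or construct descriptions with these properties.*

1. *Each $\Gamma_j$ consists of $O(M^2)$ runs. A run is either straight or an arc of a section of a mirror plane at a level up to $k_j$.*
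2. *Each cell consists of $O(M^2)$ blocks. On each block, $h^-$ is a known quadratic or is given by (3), with $\rho(t)$ in an earlier cell.*

*From these descriptions one can, in polynomially many operations, intersect a section with a line and minimize a linear functional on it. One can also locate the common points of two coplanar sections, from either system, whose difference is monotone or convex.*

*Proof.* The curve $\Gamma_0$ is polygonal. Suppose $\Gamma_0,\dots,\Gamma_j$ and the blocks in cells before $j$ are known.

*Step 1: blocks in cell $j$.* The function $P\mapsto P(t)$ is convex along $\Gamma_j$. So an endpoint of a run is a $t$-minimizer exactly when its one-sided tangent directions, evaluated at $t$, have the appropriate signs. These directions are quadratics in $t$. By Lemma 3(a), their roots divide the cell into blocks on which the minimizer is a fixed endpoint or lies inside a fixed run.

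For a fixed endpoint $Q$, we have $h^-=Q$. A minimizer inside a straight run can be replaced by an endpoint.

Now suppose the minimizer lies inside an arc on a mirror at level $k$. By (8), the arc has a supporting line of slope $-\omega(t)/(t-k)^2$ there. This expression is invariant under $\rho$. Apart from finitely many $t$, that line is therefore the one with contact $y=\rho(t)$. Equating intercepts gives
$$
\frac{h^-(t)-\theta(t-k)}{(t-k)^2}=\frac{h^-(y)-\theta(y-k)}{(y-k)^2},
$$
which is (3). The exceptional $t$ are covered by continuity. Since $\omega\rho$ is affine, (3) maps quadratics to quadratics.

*Step 2: searching.* Suppose an unknown point of a cell is specified by a test telling on which side of any given $t$ it lies. Compare it with the block ends. If it falls in a reflected block, compare it with the images of the block ends of the earlier cell, and continue, composing the reflections. After at most $M$ rounds and $O(M^3)$ tests, it is confined to an interval on which $h^-$ is a known quadratic $Z$.

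For a given $t$, this procedure evaluates $h^-$ and its one-sided derivatives. These derivatives are the extreme slopes of the $t$-minimizers. Away from the ends of a section, its points with contact $t$ are thus the $P\in\Pi$ with $P(t)=h^-(t)$ and $P'(t)$ between the derivatives. The ends are determined by the ends of the subarc $\{\ell\le\theta\}$ of $\Gamma_i$ and the tangents there.

Where $h^-=Z$, the section lies on the conic
$$
\Pi\cap\{P:\operatorname{disc}(P-Z)=0\}.
$$
At a breakpoint of $h^-$, it contributes a point or a segment. By Lemma 4, a bounded number of searches and quadratic equations suffices to minimize a linear functional on a section or to intersect it with a line. The searches also supply one-sided tangents.

For two sections, search along one while evaluating the other by an inner search, and then exchange their roles. The sign of the difference provides the test. In the convex case we also use its one-sided slopes. This leaves one segment or conic arc from each section. The final equation is again quadratic, because $\operatorname{disc}(P-Z_1)-\operatorname{disc}(P-Z_2)$ is affine in $P$.

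*Step 3: the next curve.* Put $x=k_{j+1}$. Lemma 3(b) gives $\Gamma^x$, whose slope we denote by $\psi$. Step 2 finds the sublevel sets of the level's functionals along $\Gamma^x$. This determines $I_{j+1}$ as in Lemma 2(c). Membership of the single value $h^-(x)$ is decided from the slopes of the $x$-minimizers.

Where $\psi\ge\mathrm{lo}_{j+1}$, we have $\Gamma_{j+1}=\Gamma^x$. Elsewhere, $\Gamma_{j+1}(z)$ lies on the mirror plane $\Pi$ attaining $\mathrm{lo}_{j+1}(z)$, with the least $\kappa$ allowed by the barriers. In the coordinates (8), each barrier is an affine lower bound on $\kappa$, and one is tight by Lemma 2(a). If it is $P(t)\ge h(t)$ with $t$ not a level, then (7) places the point on a section.

Hence $\kappa$ is the maximum of two families:

- $O(M)$ lines, from the earlier walls, the values $h(k_i)=\inf I_i$, and $\kappa_0$;
- the sections $S_i(\Pi)$, $i\le j$, each extended by its end tangents.

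The slope ranges of different sections do not overlap, so their differences are monotone. Step 2 computes the maximum, which has $O(M)$ runs. Each level therefore adds $O(M)$ runs.

There are polynomially many searches, and they are nested to bounded depth. ∎

### Proof of Theorem 1

The set $\mathcal D$ is nonempty exactly when $F_M$ has an element with $\kappa\le1-\gamma$. We test this along $\Gamma_M$. If $\gamma\ge c/r$, every feasible law has nondecreasing expected profit on $[0,K]$, which proves part 1. Assume now that $\gamma<c/r$.

*Every candidate is a guarantee.* We show that $e_\mu'(q)\le p$ for all $\mu\in\mathcal D$. For type I, use the fact that $\mathrm{up}_j$ is nondecreasing in the forward system. For types II and III, integrate the respective inequalities
$$
\begin{aligned}
2b\,(q-y)^+&\le((b-y)^+)^2+(k_j^2-y^2)^+,\\
2(b-a)(q-y)^+&\le((b-y)^+)^2-((a-y)^+)^2 .
\end{aligned}
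$$
For type IV, $e_\mu(t)=h^-(t)=U^+(t)$, and (7) applies in both systems. Thus each candidate guarantees $r(\beta q-p/2)$.

*The list.* Take the sections of $\{\kappa=\beta\}$ in the forward system and those of $\{\kappa=-\beta\}$ in the backward system. Map the latter back to the original coordinates. In the $(v,w)$ plane, forward sections are convex and backward sections are concave. List the following candidates.

- All candidates of type I.
- For each $j\ge1$, type II with $b$ any level at least $k_j$. For each cell to the right of $k_j$, also take for $b$ a contact of the point, if any, where its backward section meets $w=\beta k_j^2-W_j$. This point is unique because the section is strictly increasing.
- For each forward and backward section, take their common point of least $v$, if it exists. If it has a forward contact $a$ and a backward contact $b$ with $a\le b$, choose them distinct when possible. List type III if $a<b$, and type IV if $a=b$.

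Lemma 5 constructs this list in polynomially many operations.

*An upper bound on the value.* Split $\mu\in\mathcal D$ as $\mu_1+\mu_2$, where $\mu_1$ is its lowest mass $\beta$. Put
$$
X=\int\sigma_y\,d\mu_1=\beta t^2-2vt+w .
$$
The best expected profit under $\mu$ is $rv$. Since $\mathcal D$ is weakly compact and this profit is lower semicontinuous, we can choose $\mu$ to minimize $v$. The optimal value is at most $rv$. As $\beta q-X'(q)/2=v$ for every $q$, it suffices to find a listed candidate with $p\le X'(q)$.

Let $a_0=\max\operatorname{supp}\mu_1$ and $b_0=\min\operatorname{supp}\mu_2$. Then:

- $X$ is feasible at every $x\in[a_0,b_0]$;
- $X>e_\mu\ge h$ on $[0,a_0)$, and $X<e_\mu\le U$ on $(b_0,K]$;
- $\kappa>\kappa_0$ in both systems.

Call $X+\varepsilon L_{x'}$ with $\varepsilon>0$ an *improvement* if it is feasible at some point. An improvement has mass $\beta$ and smaller $v$, so by Lemma 1 none exists.

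**Case A: a wall with $\alpha=0$ is tight at $X$.** If it is at $k_j$, then $X'(k_j)\ge\mathrm{up}_j(\bar z_j)$, and type I suffices. This case includes $v=0$. In the remaining cases $v>0$, so both walls at $k_0$ hold strictly.

**Case B: Case A fails, and a second-moment wall at $k=k_j$ is tight.** Then
$$
\int(k^2-y^2)\,d\mu_1=W_j\ge\int(k^2-y^2)^+d\mu,
$$
which forces $k\in[a_0,b_0]$.

If $X(k)=\bar z_j$, type I suffices. If $X(b)=U(b)$ for some $b\ge k$, then either $b$ is a level or (7) places $X$ on a backward section. A listed type II candidate then has $p\le(X(b)+W_j)/b=X'(q)$, where $b$ now denotes the listed point.

Otherwise, consider $Y=X+\varepsilon L_0$ for small $\varepsilon>0$. It leaves every second-moment functional unchanged, and the other walls remain strict. Also $Y\ge X$ on $[0,k]$ and $Y<U$ on $[k,K]$. Thus $Y$ satisfies the barriers of both systems at $k$. Its jet lies on the upper boundary of the level's polygon, and its value is interior to both $I_j$ and the corresponding backward interval. By Lemma 2(a,b), $Y$ is an improvement, a contradiction.

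**Case C: no wall is tight.** Define the closed sets
$$
T=\{t\in[a_0,b_0]:X(t)=h(t)\},\qquad \tilde T=\{t\in[a_0,b_0]:X(t)=U(t)\}.
$$

Both are nonempty. Indeed, if $\tilde T=\emptyset$, then $X$ is slack at $a_0>0$ in the backward system. Choose $\delta>0$ small, with no level in $(a_0-2\delta,a_0)$, and shift the mass of $\mu_1$ in $(a_0-\delta,a_0]$ slightly left. The new quadratic lies in $E(a_0)$. It equals $X+\varepsilon L_{x'}$, with $|x'-a_0|<2\delta$ and $\varepsilon$ arbitrarily small. Lemma 2(d) gives backward membership, including any level constraints at $a_0$. So it is an improvement.

If $T=\emptyset$ and $b_0<K$, argue symmetrically. If $T=\emptyset$ and $b_0=K$, Lemma 2(d) makes $X+\varepsilon L_K$ an improvement.

Let $a=\min T$ and $b=\max\tilde T$. If $b<a$, then $X$ is slack in both systems at any $x\in(b,a)$, and $X+\varepsilon L_x$ is an improvement. Hence $a\le b$. By Lemma 2(c),
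$$
a>0,\qquad b<K,\qquad h(a)=h^-(a),\qquad U(b)=U^+(b).
$$
By (7), $X$ lies on a forward section with contact $a$ and on a backward section with contact $b$. Every common point $Y$ of these sections satisfies
$$
Y(a)\ge X(a),\qquad Y(b)\le X(b).\tag{9}
$$

Suppose $a<b$. Since $Y-X$ is affine, (9) shows that $X$ is the common point of least $v$. For the contacts $a'<b'$ chosen by the algorithm,
$$
p\le\frac{X(b')-X(a')}{b'-a'}=X'\Big(\frac{a'+b'}2\Big),
$$
as required.

Finally, suppose $a=b$. Write $X=Q+\lambda\sigma_a$, with $Q$ an $a$-minimizer. We have $\lambda>0$. Otherwise $X$ would lie on some $\Gamma_i$ and have a tight barrier at $k_i$, although all these barriers are strict. The same holds in the backward system.

If $X'(a)<\min(p_a,\tilde p_a)$, move both minimizers slightly toward minimizers of larger slope, and adjust the two positive atoms to keep $\kappa=\beta$. This gives $X+\varepsilon L_a$ in both systems. Any mirrors at $a$ still hold, and the walls remain strict, so it is an improvement.

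Therefore $X'(a)=\min(p_a,\tilde p_a)$. By (9) and (7), no common point has a larger slope, so $X$ is again the common point of least $v$. The algorithm lists either a type III candidate as above or the type IV candidate at $a$. In both cases $p\le X'(q)$. ∎

### Proofs of Theorems 2 and 3

The following certificate applies with or without probability intervals.

**Lemma 6.** *Let $\mu$ be a finitely supported feasible law whose two largest atoms $a<b$ lie in $(k_{M-1},K)$, with $\mu(\{b\})=c/r$. Put $q=(a+b)/2$. Suppose $\mu$ maximizes $\mathbb E\Phi(s)$ over the ambiguity set, and*
$$
\Psi(y):=\Phi(y)-2(b-a)(q-y)^+
$$
*is nonnegative on $[0,K]$ and zero on the support of $\mu$. Then $q$ is the unique optimal order.*

*Proof.* The law $\mu$ maximizes $\mathbb E(q-s)^+$. So $q$ guarantees $rv$, where $v$ is the first moment of $\mu$ restricted to $[0,a]$.

Vary the last two atoms while preserving their combined mass and first two moments. This preserves feasibility. If the mass of the lower atom changes by $\varepsilon$, its first moment changes by $q\varepsilon+O(\varepsilon^2)$; this follows by differentiating $\lambda a=\lambda\bar x-\tau\sqrt{\lambda\lambda'}$ with $\lambda+\lambda'$ fixed.

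Bound sales by $q'$ on the top atom and by demand on the others. The profit of $q'$ is then at most $r\big(v+(q-q')\varepsilon+O(\varepsilon^2)\big)$. For $q'\ne q$, a suitable $\varepsilon$ makes this less than $rv$. ∎

**Proof of Theorem 2.** Take a law $\mu$ with atoms $0<y_1<\dots<y_{n+2}<K$, and levels $y_i<l_i<l_i'<y_{i+1}$ for $i\le n$. Set $a=y_{n+1}$, $b=y_{n+2}$, $r=1$ and $c=\mu(\{b\})$. Prescribe exactly
$$
g_i=\mathbb E(l_i-s)^+,\qquad H_i=\mathbb E(l_i'^2-s^2)^+,\qquad m_1=\mathbb Es,\qquad m_2=\mathbb Es^2 .
$$
Make all other intervals vacuous.

The span of $l_i-y$ and $l_i'^2-y^2$ is the kernel of the functional $(1,y,y^2)\mapsto(1,l_i,l_i'^2)$, which is positive on nonzero squares. Starting from $\lambda_{n+1}=1$, we can therefore choose $\lambda_i>0$ and $\xi_i,\eta_i$ with
$$
\lambda_i(y-y_i)^2-\lambda_{i+1}(y-y_{i+1})^2=\xi_i(l_i-y)+\eta_i(l_i'^2-y^2).
$$
Let
$$
\Phi(y)=(y-b)^2+\sum_i\big[\xi_i(l_i-y)^++\eta_i(l_i'^2-y^2)^+\big].
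$$
Its expectation is constant on $\mathcal D$. Outside the intervals $[l_i,l_i']$, each piece of $\Psi$ is a positive multiple of a square centered at an atom. On those intervals, $\Psi>0$ if they are short enough, since the coefficients stay bounded as $l_i'\downarrow l_i$. Lemma 6 thus applies on an open set of parameters. Choose the levels, the atoms and $n+1$ of the masses algebraically independent over $\mathbb Q$.

Let $u_i,v_i,w_i$ be the mass and first two moments of the first $i$ atoms, with $u_0=v_0=w_0=0$. Then $v_i=l_iu_i-g_i$ and $w_i=l_i'^2u_i-H_i$. Since consecutive triples differ by one atom,
$$
H_i=R_i(u_i),\qquad R_i(u)=l_i'^2u-w_{i-1}-\frac{(l_iu-g_i-v_{i-1})^2}{u-u_{i-1}}.\tag{10}
$$
These quadratic equations, together with the equations for the last two atoms, make the $2n+3$ parameters of $\mu$ algebraic over the data. Hence the $2n+3$ numbers $g_i,H_i,m_1,m_2,c$ and the levels are algebraically independent.

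The rational function $R_i$ has degree two, with finite pole $u_{i-1}$. The number $H_i$ is transcendental over its coefficients, so (10) is irreducible. Distinct conjugates of $u_{i-1}$ give distinct rational functions, which cannot agree at a solution of (10), since such a solution is transcendental over their coefficients. By induction, $u_n$ has $2^n$ conjugates over the field of the data.

Applying (2) to the last two atoms gives
$$
q=A+B\sqrt{m_2-C},\qquad C=w_n+\frac{(m_1-v_n)^2}{1-u_n}.
$$
Here $A$ and $B$ are algebraic over the data other than $m_2$, and $B\ne0$ because $\beta-u_n\ne1-\beta$. Distinct conjugates of $u_n$ give distinct $C$, as the coefficient of $m_1^2$ shows. They therefore give algebraic functions of $m_2$ with distinct branch points. Thus $q$ has at least $2^n$ conjugates. Each square root at most doubles the degree of a field extension. ∎

**Proof of Theorem 3.** Let $f(\zeta)=\zeta^6+3\zeta^4-27\zeta^3+33$. Since $f(1)=10$ and $f(2)=-71$, it has a root $\zeta\in(1,2)$. Take $r=4$, $c=1$, and levels $2,3,10$. If $M>3$, add rational levels in $(2,3)$. Define $\mu$ as follows.

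| Atom | $y_0=(5-\zeta^2)/2$ | $2$ | $a=3+\zeta$ | $b=3+(27-2\zeta^3)/4$ |
|---|---|---|---|---|
| Mass | $1/4$ | $(4-\zeta^2)/8$ | $\zeta^2/8$ | $1/4$ |

We have $0<y_0<2$ and $3<a<b<10$. Direct calculation gives $\mathbb E(3-s)^+=5/8$, $\mathbb E(s-3)=17/16$, and
$$
\mathbb E(s-3)^2=\frac{4\zeta^6+12\zeta^4-108\zeta^3+765}{64}=\frac{633}{64}.
$$
So $\mu$ satisfies the following four limits with equality:
$$
\mathbb P(d<2)\le\frac14,\qquad \mathbb E\min(d,3)\le\frac{19}8,\qquad \mathbb Es\ge\frac{65}{16},\qquad \mathbb Es^2\le\frac{1617}{64}.
$$
Choose all other limits rational and close to the statistics of $\mu$, keeping $\mu$ feasible. The statistics of $\mu$ satisfy the three inequalities in (4) strictly at every level. Hence (4) holds for sufficiently narrow intervals.

By the four limits, $\mu$ maximizes the expectation of
$$
\Phi(y)=(y-b)^2-2(a-y_0)(3-y)^++(2-y_0)^2\,\mathbb 1\{y<2\}.
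$$
With $q=(a+b)/2$, and using $(3-y_0)^2-(2-y_0)^2=\zeta^2$, we obtain
$$
\Psi(y)=\begin{cases}(y-y_0)^2,&0\le y<2,\\ (y-y_0)^2-(2-y_0)^2,&2\le y\le3,\\ (y-a)^2,&3\le y\le q,\\ (y-b)^2,&q\le y\le10.\end{cases}
$$
By Lemma 6, $q=(51+4\zeta-2\zeta^3)/8$ is the unique optimal order.

The polynomial $f$ is irreducible by Eisenstein's criterion at $3$. Modulo $2$,
$$
f=(\zeta+1)(\zeta^5+\zeta^4+\zeta^2+\zeta+1).
$$
The quintic is irreducible, since it has no root and leaves remainder $1$ on division by $\zeta^2+\zeta+1$. By Dedekind's theorem, the Galois group contains a 5-cycle. It is therefore doubly transitive on six points, and hence primitive. A solvable primitive permutation group has prime-power degree, so this group is not solvable.

Primitivity also implies that there is no field strictly between $\mathbb Q$ and $\mathbb Q(\zeta)$. The number $q$ is irrational because $\zeta$ has degree six. Therefore $\mathbb Q(q)=\mathbb Q(\zeta)$, and $q$ is not expressible by radicals. ∎
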